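# Re-estimated Glauber Dynamics: Fidelity and Diversity along the Whole Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** SteinGen generates a synthetic network from a single observation by running Glauber dynamics whose transition probabilities are re-estimated after every step. Its existing guarantees assume high temperature and treat only an exact sample from the model. We analyse the re-estimated chain itself.

For the edge-triangle model with $N$ vertex pairs, including its non-critical low-temperature phases, the estimator stays consistent for order $N\log N$ steps. The output then differs in $o(N)$ pairs from an independent copy of the input. For general subgraph counts we show that consistency can fail even at high temperature, and that the chain may never move. Counting over randomly shifted bins removes this obstruction, and gives consistency, fidelity and diversity for every exponential random graph model, at every temperature, for polynomially many sweeps.

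## 1 Introduction

A synthetic network should look like a draw from the distribution behind the data without being a copy of the data. With only one observed network, these two aims are hard to combine. The SteinGen procedure of Reinert and Xu (2024) resamples one edge indicator at a time, using a conditional probability which it estimates by counting in the current graph. The estimator goes back to Xu and Reinert (2022).

Reinert and Xu (2024, Sections 4.1 and 4.2) state two guarantees for exponential random graph models (ERGMs) under a high-temperature condition. The estimator is consistent at an exact sample, and one step of the exact Glauber dynamics has expected Hamming length tending to $2a^*(1-a^*)$, where $a^*$ is the limiting edge density. Both rest on the comparison with Bernoulli random graphs in Reinert and Ross (2019), which Winstein (2026) has since extended to low-temperature ferromagnetic phases. However, SteinGen does not preserve the ERGM, and on $n$ vertices it needs order $n^2$ steps to move away from its input. We know of no earlier guarantee for its output after that many steps.

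Related questions have been studied in other settings. Koehler, Lee and Vuong (2024) analyse Glauber dynamics which is learnt once, from many samples, and started at the data. Suresh, Thangaraj and Khandavally (2024) and Jangjoo, Marsili and Roudi (2025) use martingales to study the collapse of models refitted to their own output. An additional difficulty for SteinGen is that changing one edge moves many other vertex pairs between the classes in which counting takes place.

We obtain the following results.

- For the unmodified algorithm in the edge-triangle model, Theorem 6 gives consistency at every step up to order $n^2\log n$, a relative entropy bound, and the limiting curve of the Hamming distance from the input. High temperature is not required.
- At the input network, Proposition 2 gives a rate of consistency for three standard models, for two of them at all parameter values. Proposition 3 shows that the consistency statement of Reinert and Xu is false for general subgraph counts, so a general theorem needs a modified estimator.
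- With a binned estimator, Theorem 11 covers all subgraph counts and all parameters, well beyond the run length recommended by Reinert and Xu.

Section 2 collects background and Section 3 defines the procedures. Section 4 contains the results and their proofs, and Section 5 discusses what remains open.

## 2 Background

**Notation.** A graph on $n$ vertices is a vector $x\in\{0,1\}^N$, $N=\binom n2$, indexed by vertex pairs $s=ij$. We write $x^{(s,b)}$ for $x$ with $x_s$ set to $b$, and $x_{-s}$ for the other coordinates. We put $\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)})$. The Hamming distance is $d_H$, and $\mathrm{ER}(p)$ is the Bernoulli random graph. Constants $c,C>0$ may change from line to line and may depend on the model, but not on $n$ or on the number of steps. Throughout, $n$ is sufficiently large.

Shannon entropy is denoted by $\mathrm{Ent}$, the binary entropy function by $\mathrm{ent}$, and the relative entropy of the law of $X$ with respect to $\rho$ by $D(X\|\rho)$. We use the standard inequalities
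$$
\mathbb Ef(X)\le D(X\|\rho)+\log\mathbb E_\rho e^f,\qquad 
\mathbb P(X\in A)\le\frac{D(X\|\rho)+\log2}{\log(1/\rho(A))}.\tag{1}
$$
In particular, if $D(X\|\rho)=o(N)$ then every event of $\rho$-probability $e^{-cN}$ is unlikely for $X$.

### 2.1 Exponential random graphs

Fix connected graphs $H_1,\dots,H_L$, $L\ge2$, where $H_1$ is an edge and $H_\ell$ has $v_\ell$ vertices and $e_\ell$ edges. Let $t_\ell(x)$ be the number of edge-preserving injections of $H_\ell$ into $x$, divided by $n(n-1)\cdots(n-v_\ell+3)$. For $\beta\in\mathbb R^L$ the ERGM is $\pi(x)\propto e^{\beta\cdot t(x)}$. Its conditional edge probabilities are
$$q_s(x)=\pi(x_s=1\mid x_{-s})=\big(1+e^{-\beta\cdot\Delta_st(x)}\big)^{-1}.$$
Counting injections gives
$$
|\Delta_st|\le C,\qquad |\Delta_s\Delta_{s'}t|\le\begin{cases}C/n,&|s\cap s'|=1,\\ C/n^2,&s\cap s'=\emptyset.\end{cases}\tag{2}
$$
Hence $q_*\le q_s\le1-q_*$ for a constant $q_*>0$.

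With $d_i$ the degree of $i$, put $\sigma_{ij}=d_i+d_j-2x_{ij}$ and $\gamma_{ij}=\sum_lx_{il}x_{jl}$. Knowing $\Delta_st$ is equivalent to knowing $\sigma_s$ in the edge-two-star (E2S) model, $\gamma_s$ in the edge-triangle (ET) model, and both in the edge-two-star-triangle (E2ST) model.

**Lemma 1.** *Let $B$ be a set of pairs which is a matching or has size at most $3\sqrt n$. Under $\pi$, given the indicators outside $B$, the law of $x_B$ is bounded by $C$ times a product measure with marginals in $[q_*,1-q_*]$.*

*Proof.* Let $x^0$ be $x$ with the coordinates in $B$ set to zero. By (2),
$$\beta\cdot t(x)=\beta\cdot t(x^0)+\sum_{s\in B}x_s\,\beta\cdot\Delta_st(x^0)+O(1).\qquad\blacksquare$$

We combine this with the classical fact that a sum of $w$ independent indicators with means in $[q_*,1-q_*]$ takes each value with probability at most $C/\sqrt w$.

### 2.2 Temperature regimes

Put $\varphi(a)=\frac12\big(1+\tanh\sum_\ell\beta_\ell e_\ell a^{e_\ell-1}\big)$. The high-temperature condition used by Reinert and Xu (2024) is the following.

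**Assumption 1.** We have $\alpha:=\frac12\sum_\ell|\beta_\ell|e_\ell(e_\ell-1)<1$, and $a^*$ is the unique fixed point of $\varphi$.

The logistic function is $\frac14$-Lipschitz, and $\sum_{s\ne s'}|\Delta_s\Delta_{s'}t_\ell|\le2e_\ell(e_\ell-1)$ for each $s'$. Therefore
$$\sum_s|q_s(x)-q_s(y)|\le\alpha\,d_H(x,y).\tag{3}$$
For Theorem 6 a weaker condition on the input network $X(0)$ suffices.

**Assumption 2.** There are a fixed point $p$ of $\varphi$ and a coupling of $X(0)$ with $Z\sim\mathrm{ER}(p)$ such that $\mathbb E\,d_H(X(0),Z)\le Cn^{3/2}$.

If $X(0)\sim\pi$, Assumption 1 implies Assumption 2 with $p=a^*$. This follows from Theorem 1.7 and Remark 1.9 of Reinert and Ross (2019) by Kantorovich duality.

For the ET model with $\beta_2>0$, let $p$ be a global maximiser of $\beta_1a+\beta_2a^3+\frac12\mathrm{ent}(a)$. Its *phase* is $\pi$ conditioned on a small cut-distance ball around the constant graphon $p$. The phase is *non-critical* if the second derivative at $p$ is negative. By Theorem 1.1 of Winstein (2026), every non-critical phase satisfies Assumption 2. Up to total variation error $e^{-cn^2}$, $\pi$ is a finite mixture of its phases (Chatterjee and Diaconis, 2013).

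## 3 SteinGen and a binned variant

A *labelling* gives each pair $s$ a label $k_s(x)$ which does not depend on $x_s$. The *class* $\mathcal C_s(x)$ consists of the pairs with the same label as $s$. The counting estimator is
$$\hat q_s(x)=\frac1{|\mathcal C_s(x)|}\sum_{s'\in\mathcal C_s(x)}x_{s'}.$$
Given $X(r)$, one step picks $s$ uniformly and replaces its indicator by a Bernoulli variable with mean $\hat q_s(X(r))$. The result is $X(r+1)$. We consider two labellings.

1. **SteinGen** (Reinert and Xu, 2024) uses $k_s=\Delta_st(x)$.
2. **Binned SteinGen** uses $k_s=\lfloor\xi_s(x)/h+\omega\rfloor$, taken coordinatewise. Here $\xi_s=(\Delta_st_2,\dots,\Delta_st_L)$ and $h=n^{-1/(L+1)}$, and $\omega$ is drawn uniformly from $[0,1)^{L-1}$ afresh at each step.

Shifting the bins is the idea behind the averaged shifted histogram of Scott (1985). Neither procedure uses $\beta$.

We measure the estimation error at the values which the algorithm uses, by
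$$\mathrm{err}(x)=\frac1N\sum_s|\hat q_s(x)-q_s(x)|.$$
In the binned case this quantity is also averaged over $\omega$.

Two elementary properties will be needed. First,
$$\sum_s(\hat q_s-x_s)g_s=0\quad\text{whenever }g\text{ is constant on classes}.\tag{4}$$
Taking $g_s=\Delta_st$ shows that $t(X(r))$ is a martingale under SteinGen.

Second, let $M_s(x)$ count the pairs which enter or leave the class of $s$ when $x_s$ is flipped. The averages of a $[0,1]$-valued function over two sets $A,B$ differ by at most $|A\triangle B|/|A|$. Thus
$$|\Delta_s\hat q_s(x)|\le\frac{1+M_s(x)}{|\mathcal C_s(x)|}.\tag{5}$$

## 4 Theoretical analysis

### 4.1 Consistency at the input network

**Proposition 2.** *Let $X\sim\pi$. For SteinGen, $\mathbb E\,\mathrm{err}(X)\le Cn^{-1/8}$ in the E2S and ET models for every $\beta$, and in the E2ST model under Assumption 1.*

*Proof.* Put $S_k=\sum_s(X_s-q_s)\mathbf 1(k_s=k)$. Then $N\,\mathrm{err}=\sum_k|S_k|$, and
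$$\sum_k\mathbb ES_k^2=\sum_{s,s'}\mathbb E\,(X_s-q_s)(X_{s'}-q_{s'})\mathbf 1(k_s=k_{s'}).$$
If $s$ and $s'$ are disjoint, only the first factor depends on $X_s$, so the term vanishes.

Now let $s=ij$ and $s'=il$. Apply Lemma 1 to the pairs joining $i,j,l$ to $\lfloor\sqrt n\rfloor$ other vertices $u$. Under the product measure, condition on all $x_{iu}$ and $x_{lu}$. Except with probability $e^{-c\sqrt n}$, each value of $x_{iu}$ occurs at least $c\sqrt n$ times. The equation $\sigma_s=\sigma_{s'}$ prescribes $\sum_ux_{ju}$, and $\gamma_s=\gamma_{s'}$ prescribes $\sum_{u:x_{iu}=1}x_{ju}$. Hence $\mathbb P(k_s=k_{s'})$ is at most $Cn^{-1/4}$ for E2S and ET, and at most $Cn^{-1/2}$ for E2ST.

For E2S and ET there are at most $2n$ labels. Cauchy–Schwarz gives $\mathbb E\sum_k|S_k|\le C(n\cdot n^{11/4})^{1/2}=Cn^{15/8}$.

For E2ST, the labels $(\sigma,\gamma)$ within $n^{5/8}$ of $(2pn,p^2n)$ contribute at most $Cn^{5/8}n^{5/4}=Cn^{15/8}$. One flip changes at most $2n$ labels, each by $O(1)$. So Assumption 2 gives
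$$\mathbb E\sum_s\big(|\sigma_s-2pn|+|\gamma_s-p^2n|\big)\le Cn^{5/2}.$$
The expected number of pairs with any other label is therefore at most $Cn^{15/8}$. $\blacksquare$

No such statement holds for general subgraph counts, even under Assumption 1.

**Proposition 3.** *Suppose the $H_\ell$ include the five connected graphs on four vertices other than the star, and let $X(0)\sim\pi$. For every $\beta$, SteinGen has $\mathbb E\,\mathrm{err}(X(0))\ge q_*-Cn^{-1/2}$. If $\beta_2=\dots=\beta_L=0$, then with probability $1-O(1/n)$ every class is a singleton and $X(r)=X(0)$ for all $r$.*

*Proof.* Fix $s\ne s'$, write $s=ij$ with $j\notin s'$, and put $T=s\cup s'$. A vertex outside $T$ has *type* $A\subseteq\{i,j\}$ if its neighbourhood in $T$ is exactly $A$. Since $q_*\le q_s\le1-q_*$, each type occurs at least $cn$ times, except with probability $e^{-cn}$. Condition on the pairs meeting $T$, and assume that this holds.

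For a four-vertex motif $H$, let $g_H(s)$ count the copies of $H$ in $x^{(s,1)}$ which contain $s$. This is a fixed multiple of the corresponding coordinate of $\Delta_st$. The difference $g_H(s)-g_H(s')$ is an affine function of the $x_{uv}$ with $u,v\notin T$. Consider five kinds of pair $uv$:

| Types of $u,v$ | Graph $H'$ on $\{i,j,u,v\}$ when $ij$ and $uv$ are present |
|---|---|
| $\{j\},\emptyset$ | path |
| $\{i\},\{j\}$ | four-cycle |
| $\{j\},\{j\}$ | triangle with a pendant edge |
| $\{i,j\},\{j\}$ | $K_4$ minus an edge |
| $\{i,j\},\{i,j\}$ | $K_4$ |

In each case the corresponding graph on $s'\cup\{u,v\}$ has fewer edges than $H'$. So the coefficient of $x_{uv}$ in $g_H(s)-g_H(s')$ is $1$ if $H=H'$, and $0$ for every other $H$ with at least as many edges as $H'$. The coefficient matrix is therefore triangular and invertible.

Choose a matching $B$ with at least $cn$ pairs of each kind. Given the indicators outside $B$, the equation $k_s=k_{s'}$ prescribes the number of edges of each kind in $B$. By Lemma 1 it has probability at most $Cn^{-5/2}$. The expected number of pairs in non-singleton classes is thus $O(n^{3/2})$. Every other pair has $\hat q_s=x_s$, and hence error at least $q_*$.

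If $\beta_2=\dots=\beta_L=0$, the edges are independent and $B$ may consist of all pairs of the five kinds. Then $\mathbb P(k_s=k_{s'})\le Cn^{-5}$, and a union bound shows that all classes are singletons with probability $1-O(1/n)$. Such a graph is absorbing. $\blacksquare$

### 4.2 Stability under re-estimation

Put
$$\mathrm{df}(x)=\sum_s|\Delta_s\hat q_s(x)|.$$
This is a discrete version of the degrees of freedom of an estimator (Stein, 1981; Efron, 2004). It bounds the entropy which one step can lose. The normalisation in the proof is that of sequential normalised maximum likelihood; see Kotłowski and Grünwald (2011).

**Lemma 4.** *Fix any labelling. Let $X$ have any law, let $X'$ result from one step, and let $\rho$ be a strictly positive law. Then*
$$
D(X'\|\rho)\le D(X\|\rho)+\frac1N\mathbb E\Big[\mathrm{df}(X)+\sum_s\big(X_s-\hat q_s(X)\big)\Delta_s\log\rho(X)\Big].
$$
*For SteinGen with $\rho=\pi$ or $\rho=\mathrm{ER}(p)$, the sum over $s$ vanishes.*

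*Proof.* The sum over $s$ accounts exactly for the change in $-\mathbb E\log\rho$, and the last assertion follows from (4). It remains to show that
$$\mathrm{Ent}(X')\ge\mathrm{Ent}(X)-N^{-1}\mathbb E\,\mathrm{df}(X).$$
Conditioning on the chosen pair, and using that conditioning reduces entropy,
$$
\mathrm{Ent}(X')\ge\frac1N\sum_s\Big[\mathrm{Ent}(X)-\mathrm{Ent}(X_s\mid X_{-s})+\mathbb E\,\mathrm{ent}(\hat q_s(X))\Big].
$$
Let $w_s(x)$ equal $\hat q_s(x)$ if $x_s=1$, and $1-\hat q_s(x)$ otherwise. It is positive because $s$ belongs to its own class. Summing over each class gives
$$\sum_s\mathrm{ent}(\hat q_s)=-\sum_s\log w_s.$$
Moreover $w_s(x^{(s,1)})+w_s(x^{(s,0)})=1+\Delta_s\hat q_s(x)$. So $w_s/(1+\Delta_s\hat q_s)$ is a conditional distribution for $x_s$ given $x_{-s}$, and Gibbs' inequality yields
$$\mathrm{Ent}(X_s\mid X_{-s})\le-\mathbb E\log w_s(X)+\mathbb E\log\big(1+\Delta_s\hat q_s(X)\big).$$
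Sum over $s$ and use $\log(1+u)\le|u|$. $\blacksquare$

A first consequence is a fidelity bound which is $o(N)$ for all $r=o(Nn^{1/6})$.

**Corollary 5.** *In the E2S model under Assumption 1, SteinGen started from $X(0)\sim\pi$ satisfies $D(X(r)\|\pi)\le C(r/N)\,n^{11/6}$ for all $r$.*

*Proof.* Let $\bar d$ be the mean degree and $V=n^{-1}\sum_id_i^2-\bar d^{\,2}$. Both $\sum_i d_i$ and $\sum_i d_i^2$ are linear in $t$, so $V(X(r))$ is a supermartingale. Since $V\le\sum_i|d_i-p(n-1)|$, Assumption 2 gives $\mathbb EV(X(r))\le Cn^{3/2}$.

A class contributes at most its size to df, and by (5) it contributes at most $2n$. Also $\sum_s(\sigma_s-2\bar d)^2\le Cn^2(1+V)$. Splitting the labels at distance $n^{5/6}$ from $2\bar d$ gives
$$\mathrm{df}\le Cn^{11/6}+Cn^{1/3}(1+V).$$
Now apply Lemma 4 at each step. $\blacksquare$

### 4.3 Consistency and diversity in the edge-triangle model

**Theorem 6.** *Run SteinGen in the ET model from an input which satisfies Assumption 2. For every $\varepsilon\in(0,\frac14)$ and all $r$,*
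$$D(X(r)\|\pi)-D(X(0)\|\pi)\le C_\varepsilon\, n^{3/2+\varepsilon}e^{C_\varepsilon r/N}.\tag{6}$$
*Moreover, there is $c_0>0$ such that the following hold uniformly for $r\le c_0N\log N$.*

1. *(Consistency.)* $\mathbb E\,\mathrm{err}(X(r))\le Cn^{-1/40}$.
2. *(Diversity.)* $N^{-1}\mathbb E\,d_H(X(0),X(r))=2p(1-p)(1-e^{-r/N})+O(n^{-1/40})$.
3. *(Fidelity.) One can construct $X^*$, independent of $X(0)$ and with the same law, such that*
$$N^{-1}\mathbb E\,d_H(X(r),X^*)\le e^{-r/N}+Cn^{-1/40}.$$

The left side of part 1 is linear in the law of the input. So part 1 also holds for $X(0)\sim\pi$ whenever $\beta_2>0$ and all phases are non-critical.

The proof follows the relative entropy method of Yau (1991). We show that a large value of df, or of the estimation error, is very unlikely under $\mathrm{ER}(p)$, and transfer these estimates to $X(r)$ by (1). This requires control of many codegrees at once.

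The first lemma adapts the Fourier argument of Rao and Yehudayoff (2018, Section 3) to biased $\{0,1\}$-vectors. Write $P_\nu$ for the Bernoulli$(p)$ product measure on $\{0,1\}^\nu$.

**Lemma 7.** *There is $\kappa>0$ such that the following holds for large $\nu$. Let $W$ have law $P_\nu$ conditioned on a set of measure at least $e^{-\kappa\nu}$. For all $v$ outside a set of $P_\nu$-measure $e^{-\kappa\nu}$, the mass function $g$ of $\langle v,W\rangle$ satisfies*
$$\max_zg(z)\le C\nu^{-1/2},\qquad\sum_z\big(g(z+1)-g(z)\big)^2\le C\nu^{-3/2}.\tag{7}$$

*Proof.* Let $a_j=\mathbb P(W_j=1\mid W_{<j})$, and call $j$ *balanced* if $p/2\le a_j\le(1+p)/2$. The quantity $b_j=\sqrt{a_jp}+\sqrt{(1-a_j)(1-p)}$ is at most $1$. If $j$ is unbalanced it is at most $e^{-c_1}$, for some $c_1=c_1(p)>0$. With $\mu$ the law of $W$, successive conditioning gives
$$\mathbb E\Big[\sqrt{P_\nu(W)/\mu(W)}\,\prod_jb_j^{-1}\Big]=1.$$
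The square root is at least $e^{-\kappa\nu/2}$. So if $\kappa\le c_1/2$, at least $\nu/2$ indices are balanced, except with probability $e^{-c_1\nu/4}$.

Fix $v$ and $|\theta|\le\pi$, and put $f_j=\mathbb E[\exp(\mathrm i\theta\sum_{l>j}v_lW_l)\mid W_{\le j}]$. Given $W_{<j}$, let $u_0,u_1$ be the values of $f_j$ for $W_j=0,1$. Set $\psi_j=\theta v_j+\arg u_1-\arg u_0$, taking undefined quantities to be zero. Then
$$|f_{j-1}|^2=(1-a_j)|u_0|^2+a_j|u_1|^2-a_j(1-a_j)\,|u_0-e^{\mathrm i\theta v_j}u_1|^2.$$
Considering the two signs of $\cos\psi_j$ shows that the last squared modulus is at least $(|u_0|^2+|u_1|^2)\sin^2(\psi_j/2)$. With $\zeta_j=a_j(1-a_j)\sin^2(\psi_j/2)$ we obtain $|f_{j-1}|^2\le e^{-\zeta_j}\mathbb E[|f_j|^2\mid W_{<j}]$. Iterating,
$$|f_0|^2\le\mathbb E\,e^{-\sum_j\zeta_j}.$$

Now fix a value of $W$ with at least $\nu/2$ balanced indices, and reveal $v\sim P_\nu$ from its last coordinate to its first. The phase $\arg u_1-\arg u_0$ depends only on $v_{>j}$. At least one of the two values of $v_j$ gives $\sin^2(\psi_j/2)\ge\sin^2(\theta/4)$. By Azuma's inequality, $\sum_j\zeta_j\ge c\nu\theta^2$ except with probability $e^{-c\nu}$.

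By Fubini's theorem and Markov's inequality,
$$|f_0|^2\le e^{-c\nu\theta^2}+e^{-c\nu}$$
for all $v$ outside a set of measure $e^{-c\nu}$. Take a union bound over the $\nu+2$ frequencies of $\mathbb Z/(\nu+2)\mathbb Z$, and decrease $\kappa$ if necessary. Fourier inversion and Parseval's identity give (7). $\blacksquare$

In Lemmas 8–10 the graph has law $\mathrm{ER}(p)$. Let $U$ be a set of $\lfloor n/2\rfloor$ vertices and put $\nu=n-|U|$. For $i\in U$, let $y_i\in\{0,1\}^\nu$ record the edges from $i$ to $U^c$, and put $Z_{ij}=\langle y_i,y_j\rangle$.

Let $F$ be a fixed set of pairs in $U$, viewed as a graph. Order its elements $ij$, $j<i$, lexicographically by $(i,j)$. Let $\mathcal F_{ij}$ be generated by the $y_l$ with $l<i$, and by the $Z_{il}$ with $il\in F$ and $l<j$. These $\sigma$-fields increase, and each $Z_s$ is measurable with respect to all later ones. All these variables are independent of the edges inside $U$.

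Call $s\in F$ *regular* if the conditional mass function of $Z_s$ given $\mathcal F_s$ satisfies (7). This event is $\mathcal F_s$-measurable. Let $J$ be the number of irregular pairs.

**Lemma 8.** *If $F$ has maximum degree at most $m$, where $1\le m\le\kappa n/(8\log n)$, then $\mathbb E\exp(\kappa nJ/(8m))\le2$.*

*Proof.* A *slice at $i$* is a non-empty set $\{y:\langle y,y_l\rangle=z_l\text{ for }l\in I\}$, where $I$ consists of at most $m$ vertices of $U$ preceding $i$. There are at most $n^{2m}\le e^{\kappa\nu/2}$ slices at $i$. Call a slice *thick* if its $P_\nu$-measure is at least $e^{-\kappa\nu}$.

Call $i$ *exceptional* if $y_i$ lies in a slice at $i$ which is not thick, or in the set excluded by Lemma 7 for some thick slice at $i$. Given the earlier rows, this has probability at most $e^{-\kappa\nu/2}$. So the number $Q$ of exceptional vertices satisfies
$$\mathbb Ee^{\kappa\nu Q/4}\le(1+e^{-\kappa\nu/4})^n\le2.$$

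Given $\mathcal F_{ij}$, the row $y_i$ has law $P_\nu$ conditioned on a slice at $j$. This set is also a slice at $i$, and it contains $y_i$. If $i$ is not exceptional, the slice is thick. If in addition $j$ is not exceptional, (7) holds with $v=y_j$. Hence $J\le mQ$. $\blacksquare$

Next put $Y_k=\max_i\#\{j\ne i:\gamma_{ij}=k\}$ and $Y=\sum_kY_k$. Flipping $s$ changes only the codegrees of pairs meeting $s$, each by at most one. So $M_s\le2(Y_{k-1}+Y_k+Y_{k+1})$ when $\gamma_s=k$. By (5), for every graph,
$$\mathrm{df}\le7Y.\tag{8}$$

**Lemma 9.** *For $\varepsilon\in(0,\frac14)$ and $z\ge n^{3/2+\varepsilon}$ we have $\mathbb P(Y\ge z)\le e^{-c_\varepsilon z}$.*

*Proof.* Put $\delta=\varepsilon/4$ and $m=\lfloor\delta\kappa n/(8\log n)\rfloor$. Fix $U$, a non-empty $F$ of maximum degree at most $m$, and integers $(k_s)_{s\in F}$. Given the edges inside $U$, the event $A=\{\gamma_s=k_s\text{ for all }s\in F\}$ prescribes values $Z_s=z_s$.

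By (7) and successive conditioning, the product over regular $s$ of $\mathbf 1(Z_s=z_s)\sqrt n/C$ has mean at most $1$. Lemma 8 gives $\mathbb P(J>\delta|F|)\le2n^{-|F|}$. Therefore
$$\mathbb P(A)\le(C/\sqrt n)^{(1-\delta)|F|}+2n^{-|F|}\le n^{-(1/2-\delta)|F|}.$$

Suppose $Y\ge z$. For each $k$ choose a star consisting of $Y_k$ pairs of codegree $k$. These stars have no pair in common, so together they contain at least $z$ pairs. Split the complete graph into $n$ matchings, and keep the $m$ matchings containing the most star pairs. This retains at least $mz/n$ star pairs. By averaging, some $U$ contains at least a fifth of them. We thus obtain a set $F$ as above with exactly $y=\lceil mz/(5n)\rceil$ elements.

The data $(U,F,(k_s))$ are determined by $U$, by the centres of the stars, and by $y$ pairs of the form (codegree, leaf). Since $y\ge c_\varepsilon n^{3/2+\varepsilon}/\log n$, a union bound gives
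$$
\mathbb P(Y\ge z)\le2^nn^n\Big(\frac{en^2}{y}\Big)^yn^{-(1/2-\delta)y}\le n^{-\varepsilon y/2}\le e^{-c_\varepsilon z}.\qquad\blacksquare
$$

**Lemma 10.** *Let $\mathcal E(x)=N^{-1}\sum_s\big(|\hat q_s-p|+|q_s-p|\big)$. Then*
$$\mathbb P(\mathcal E\ge Cn^{-1/40})\le\exp(-cn^{31/20}).$$

*Proof.* Put $\delta=n^{-1/40}$, $m=\lfloor n^{3/5}\rfloor$ and $M=n^{4/5}$. Let $I$ be the set of integers within $M$ of $p^2n$.

*Step 1: most codegrees lie in $I$.* Let $\mathbf A$ be the adjacency matrix and $\mathbf J$ the all-ones matrix. The identity
$$\mathbf A^2-p^2n\mathbf J=\mathbf A(\mathbf A-p\mathbf J)+p(\mathbf A-p\mathbf J)\mathbf J$$
gives $\sum_s(\gamma_s-p^2n)^2\le4n^2\|\mathbf A-p\mathbf J\|_{\rm op}^2$. For $u\ge C\sqrt n$ we have $\mathbb P(\|\mathbf A-p\mathbf J\|_{\rm op}\ge u)\le e^{-cu^2}$ (Vershynin, 2018, Section 4.4). So, except with probability $e^{-c\delta M^2}$, at most $\delta N$ pairs have $\gamma_s\notin I$.

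Because $\varphi(p)=p$, we have $|q_s-p|\le CM/n$ whenever $\gamma_s\in I$. On the above event, therefore,
$$\mathcal E\le C\delta+\max_f\frac1N\sum_s(x_s-p)f(\gamma_s),$$
where $f$ ranges over the at most $2^{2M+1}$ functions equal to $\pm1$ on $I$ and to $0$ elsewhere. Note that $\delta^2nm\asymp n^{31/20}$ and $M\ll\delta^2nm\ll\delta M^2$. It thus suffices to show, for fixed $f$, that the average exceeds $C\delta$ with probability at most $e^{-c\delta^2nm}$.

*Step 2: reduction to small cliques.* Let $F$ consist of all pairs within $\lfloor|U|/m\rfloor$ disjoint $m$-subsets of $U$, which we call blocks. Then $|F|\asymp nm$. Each summand is at most $1$. So if the average over all pairs exceeds $(C+1)\delta$, the average over $F$ exceeds $C\delta$ for at least a fraction $\delta$ of the relabellings of the vertices. By symmetry and Markov's inequality we may work with the average over $F$, at the cost of a factor $1/\delta$ in the probability.

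Condition on the pairs inside $U$ which are not in $F$. For $s\in F$ we can then write $\gamma_s=Z_s+a_s+b_s$. Here $a_s$ is a constant, and $b_s=b_s(x_F)$ counts the common neighbours within the block of $s$.

*Step 3: approximating $b$.* We use Maurey's sampling argument. In each block list $\tau=\lfloor c_2\delta^2m\rfloor$ vertices, with repetition allowed, where $c_2$ is a small constant. Let $\tilde b_s$ be $m/\tau$ times the number of listed common neighbours in the block of $s$, rounded to an integer. For uniformly random lists the estimate before rounding is unbiased, with variance at most $m^2/\tau$. So for every $x_F$ we can fix lists with
$$\sum_{s\in F}|b_s-\tilde b_s|\le C|F|\sqrt m/\delta.$$
The vector $\tilde b$ is determined by the lists and by the neighbourhoods of the listed vertices within their blocks. It therefore lies in a fixed set of size at most $4^{\tau n}$.

*Step 4: concentration.* Write $\sum_{s\in F}(x_s-p)f(\gamma_s)=\Sigma_1+\Sigma_2$, where
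$$
\begin{aligned}
\Sigma_1&=\sum_{s\in F}(x_s-p)f(Z_s+a_s+\tilde b_s),\\
\Sigma_2&=\sum_{s\in F}(x_s-p)\big[f(Z_s+a_s+b_s)-f(Z_s+a_s+\tilde b_s)\big].
\end{aligned}
$$
For $\Sigma_1$, condition on the $Z_s$, which are independent of $x_F$. Hoeffding's inequality and a union bound over $\tilde b$ give
$$\mathbb P(\Sigma_1\ge\delta|F|)\le4^{\tau n}e^{-2\delta^2|F|}\le e^{-\delta^2|F|},$$
provided $c_2$ is small enough.

For $\Sigma_2$, condition instead on $x_F$, which fixes $b$ and $\tilde b$. Each term is bounded by $2$. If $s$ is regular, then by (7) and Cauchy–Schwarz the conditional mean of its term given $\mathcal F_s$ is at most $C|b_s-\tilde b_s|\sqrt M\,n^{-3/4}$. So the conditional means sum to at most
$$C|F|\sqrt{mM}\,n^{-3/4}/\delta+2J\le C\delta|F|+2J.$$
Lemma 8 gives $\mathbb P(J\ge\delta|F|)\le2e^{-c\delta n^2}$. Together with Azuma's inequality this yields $\mathbb P(\Sigma_2\ge C\delta|F|)\le e^{-c\delta^2|F|}$. $\blacksquare$

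*Proof of Theorem 6.* Put $R_r=D(X(r)\|\mathrm{ER}(p))$. Under the coupling of Assumption 2, $Z$ is determined by $X(0)$ and the set of pairs on which the two differ. Hence
$$\mathrm{Ent}(Z)\le\mathrm{Ent}(X(0))+N\,\mathrm{ent}(Cn^{-1/2}).$$
The expected edge counts differ by $O(n^{3/2})$, so $R_0\le Cn^{3/2}\log n$.

Lemma 9 and (1), with $f=c_\varepsilon Y/2$, give $\mathbb EY(X(r))\le C_\varepsilon(R_r+n^{3/2+\varepsilon})$. By Lemma 4 and (8),
$$R_{r+1}\le R_r+\frac{C_\varepsilon}N\big(R_r+n^{3/2+\varepsilon}\big).$$
Thus $R_r\le C_\varepsilon n^{3/2+\varepsilon}e^{C_\varepsilon r/N}$. Because $t(X(r))$ is a martingale, both $R_r-R_0$ and the left side of (6) equal $\mathrm{Ent}(X(0))-\mathrm{Ent}(X(r))$. This proves (6).

Take $\varepsilon=1/100$, and choose $c_0$ so that $R_r\le Cn^{1.52}$ for $r\le c_0N\log N$. By (1), $X(r)$ lies in the event of Lemma 10 with probability at most $Cn^{-0.03}$. Hence
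$$\mathbb E\,\mathcal E(X(r))\le Cn^{-1/40}.$$
Since $\mathrm{err}\le\mathcal E$, part 1 follows.

Let $G(r)$ be the chain which resamples with probability $p$, driven by the same pairs and the same uniform random variables as $X(r)$. Then $u_r=\mathbb E\,d_H(X(r),G(r))$ satisfies $u_{r+1}\le(1-1/N)u_r+Cn^{-1/40}$. So
$$u_r\le e^{-r/N}u_0+CNn^{-1/40}.$$

For part 2 take $G(0)=X(0)$, and note that
$$\mathbb E\,d_H(X(0),G(r))=\big(1-(1-1/N)^r\big)\big(2p(1-p)N+O(n^{3/2})\big).$$

For part 3 take $G(0)\sim\mathrm{ER}(p)$ independent of $X(0)$. Then $G(r)\sim\mathrm{ER}(p)$ is also independent of $X(0)$. Draw $X^*$ given $G(r)$ from the coupling of Assumption 2, using fresh randomness, and apply the triangle inequality. $\blacksquare$

### 4.4 Guarantees for all models at all temperatures

By Proposition 3, Theorem 6 cannot extend to all subgraph counts. With binning, no restriction on the model is needed.

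**Theorem 11.** *Let $H_1,\dots,H_L$ and $\beta\in\mathbb R^L$ be arbitrary, and run binned SteinGen from $X(0)\sim\pi$. Put $\eta_r=n^{-1/12}+\sqrt{(1+r/N)h}$. For all $r$:*

1. *(Fidelity.)* $D(X(r)\|\pi)\le Crh$.
2. *(Consistency.)* $\mathbb E\,\mathrm{err}(X(r))\le C\eta_r$.
3. *(Diversity.)* $N^{-1}\mathbb E\,d_H(X(0),X(r))\ge q_*(1-e^{-r/N})-C\eta_r$.
4. *Under Assumption 1, one can construct $X^*\sim\pi$, independent of $X(0)$, such that*
$$N^{-1}\mathbb E\,d_H(X(r),X^*)\le e^{-(1-\alpha)r/N}+C\eta_r.$$

If $r=o(Nn^{1/(L+1)})$, then $rh=o(N)$ and $\eta_r\to0$. This range includes the run length $r\sim N\log N$ recommended by Reinert and Xu (2024).

*Proof. Part 1.* Fix $\omega$. There are at most $K=Ch^{1-L}$ labels. Within a class, $\Delta_s\log\pi$ varies by at most $Ch$. By (4), the sum in Lemma 4 with $\rho=\pi$ is therefore at most $ChN$.

By (2), $M_s\le2n+B_\omega$. Here $B_\omega$ counts the pairs $s'$ for which some coordinate of $\xi_{s'}/h+\omega$ lies within $C/(n^2h)$ of an integer. For every graph, $\mathbb E_\omega B_\omega\le C/h$. So (5) gives $\mathbb E_\omega\mathrm{df}\le CKn\le ChN$.

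Apply Lemma 4 for each $\omega$, and average using the convexity of relative entropy. Each step increases $D(\cdot\|\pi)$ by at most $Ch$.

*Part 2.* We use Theorem 1.5 of Chatterjee (2007). Let $(X,X')$ be an exchangeable pair, $\Psi$ an antisymmetric function, and $f(X)=\mathbb E[\Psi(X,X')\mid X]$. If
$$\tfrac12\mathbb E\big[|(f(X)-f(X'))\Psi(X,X')|\,\big|\,X\big]\le v,$$
then $\mathbb P(|f(X)|\ge u)\le2e^{-u^2/(2v)}$.

Take one stationary Glauber step for $\pi$, fix $w\in[-1,1]^N$, and let $\Psi=N\sum_sw_s(X_s-X'_s)$. Then $f=f_w:=\sum_sw_s(x_s-q_s)$, and (2) allows $v=CN$. Hence
$$\mathbb E_\pi\exp(cf_w^2/N)\le2.\tag{9}$$

Next we use that gradients of subgraph counts have low complexity, as in Chatterjee and Dembo (2016). Each $\Delta_st_\ell$ is the average, over all $(v_\ell-2)$-tuples of vertices, of a bounded function of $s$, of the tuple, and of the edges meeting the tuple. Replace this average by an average over $\tau=\lceil n^{5/6}\rceil$ independent uniform tuples, the same for all $s$. Each entry then has variance $O(1/\tau)$. So for every $x$ some choice of tuples gives a bounded array $\tilde\xi$ with
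$$\sum_s|\xi_s(x)-\tilde\xi_s|\le CN/\sqrt\tau.$$
This array is determined by the tuples and the neighbourhoods of their vertices. It therefore lies in a fixed set $\Xi$ of size at most $e^{C\tau n}$.

Put $\tilde k_s=\lfloor\tilde\xi_s/h+\omega\rfloor$. On average over $\omega$, at most $CN/(h\sqrt\tau)$ pairs have $\tilde k_s\ne k_s$. Let $\Gamma_\omega(x)$ be the maximum of $f_w(x)$ over all $\tilde\xi\in\Xi$ and all sign vectors $w$ for which $w_s$ is a function of $\tilde k_s$. Since $q_s$ varies by at most $Ch$ within a class,
$$
\begin{aligned}
\mathrm{err}(x)&\le Ch+\frac1N\mathbb E_\omega\sum_k\Big|\sum_{s:k_s=k}(x_s-q_s)\Big|\\
&\le Ch+\frac C{h\sqrt\tau}+\frac1N\mathbb E_\omega\Gamma_\omega(x).
\end{aligned}
$$
For fixed $\omega$ the maximum is over at most $e^{C(\tau n+K)}$ vectors $w$. By (9), (1) and part 1,
$$\mathbb E\,\Gamma_\omega(X(r))^2\le CN(rh+\tau n+K).$$
As $h\ge n^{-1/3}$ and $K\le Cn$, part 2 follows.

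*Part 3.* At each of the first $r$ steps, the resampled indicator differs from its value in $X(0)$ with probability at least $q_*-C\eta_r$. So $u_j=\mathbb E\,d_H(X(0),X(j))$ satisfies
$$u_{j+1}\ge(1-1/N)u_j+q_*-C\eta_r.$$
Solving this recursion gives the claim.

*Part 4.* Let $G(j)$ be the exact Glauber dynamics, started from an independent sample of $\pi$ and driven by the same pairs and uniform random variables as $X(j)$. By (3) and part 2, $u_j=\mathbb E\,d_H(X(j),G(j))$ satisfies
$$u_{j+1}\le\big(1-(1-\alpha)/N\big)u_j+C\eta_r\qquad(j<r).$$
Take $X^*=G(r)$. $\blacksquare$

## 5 Conclusion and discussion

The entropy lost through re-estimation is bounded by the degrees of freedom of the counting estimator. This bound allows guarantees at the input network to be carried through order $n^2$ or more steps, with no mixing assumption on the ERGM. It applies to the unmodified algorithm in the edge-triangle model, and to every ERGM after binning. Proposition 3 shows that some modification is necessary in general.

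Several questions remain open.

- The constant $c_0$ in Theorem 6 is small. The theorem reaches asymptotically full diversity, but not the particular run length $N\log N$.
- For unbinned SteinGen we prove fidelity but not diversity in the E2S model. In the E2ST model we treat only the input network.
- The exponents have not been optimised. Our bounds do not reach the Hamming scale $n^{3/2}$ at which, by Winstein (2026), ferromagnetic ERGMs differ from Bernoulli random graphs.
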